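\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\prof}{prof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sur}{Sur}
\DeclareMathOperator{\GL}{GL}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
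\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\title{Iterated maximum likelihood for local field Gaussians\\ and last passage percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a non-archimedean local field $K$, a Gaussian measure on $K^d$ is given by a lattice, and its maximum likelihood estimate is the span of the sample. We study a planar grid in which each site multiplies the Gaussian densities of two neighbours, draws $N\ge d$ points from the result, and refits. We show that the outcome is governed by last passage percolation with geometric weights. At the site $(n,n)$, for $k\le\min(d,n/4)$, the sum of the $k$ largest elementary divisors can be coupled to the maximal weight of $k$ disjoint paths with expected error $O(k^4\log^5 n)$. The constant does not depend on the field, the dimension or the sample size. For fixed $K$ and $N-d$, any fixed number of the largest elementary divisors converge after rescaling to the Airy line ensemble, even if $d$ grows with $n$. If $d\ge2$ is fixed as well, the estimate lies at distance of order $n^{1/3}$ from the origin of the Bruhat--Tits building, and its rescaled conditional mutual informations converge to the gaps between Airy points.
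\end{abstract}

\section{Introduction}

Let $K$ be a non-archimedean local field, such as $\mathbb Q_p$, with valuation ring $\Ocal$ and residue field of size $q$. Evans \cite{Eva01} showed that the Gaussian measures on $K^d$ are the uniform distributions on lattices. El Maazouz and Tran \cite{EMT19} began the study of their statistics. They proved that the maximum likelihood estimate from a sample of full rank is its $\Ocal$-span. They also proposed to study statistical questions through two geometric objects: the position of a lattice in the Bruhat--Tits building, and its tropicalization. This paper carries out that programme for a network of estimators.

The normalized product of two Gaussian densities is again Gaussian, and its lattice is the intersection of the two lattices. Thus both pooling and fitting are lattice operations, and we can alternate them.

\begin{definition}\label{def:process}
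Fix integers $N\ge d\ge1$. The \emph{iterated estimator} is the following array of random lattices in $K^d$. Put $L(i,0)=L(0,j)=\Ocal^d$. For $i,j\ge1$, let $L(i,j)$ be the maximum likelihood estimate from $N$ fresh independent samples of the Gaussian with lattice $L(i-1,j)\cap L(i,j-1)$.
\end{definition}

We ask what the Gaussian $L(m,n)$ looks like when $m$ and $n$ are large. The position of a full rank lattice $L\subset\Ocal^d$ relative to $\Ocal^d$ is recorded by the integers $\lambda_1(L)\ge\dots\ge\lambda_d(L)\ge0$ with
\[
\Ocal^d/L\cong\bigoplus_{k=1}^d\Ocal/\pi^{\lambda_k(L)}\Ocal ,
\]
where $\pi$ is a uniformizer. We call them the \emph{elementary divisors} of $L$. The tropicalization of a Gaussian vector $X$ with lattice $L$ is recorded by the integers $c_I=-\log_q\vol(\pr_IL)$, $I\subset[d]$, through the formula
\[
-\log_q\Prob(\val(X)\ge v)=\max_{I\subset[d]}\Big(\sum_{i\in I}v_i-c_I\Big),\qquad v\in\mathbb Z^d ,
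\]
proved in \cite{EMT19} for $d=2$ and in \cite{EM22} for all $d$. We use the equivalent coordinates
\begin{equation}\label{eq:H}
H_J(L)=c_{[d]}-c_{[d]\setminus J}=\log_q[\Ocal^J:L\cap K^J],\qquad J\subset[d].
\end{equation}
Statistically, $-H_J(L)$ is the entropy of $X_J$ given the other coordinates.

The answer involves a classical tropical object. Put
\[
a=q^{-(N-d+1)},
\]
and let $w(i,j)$ be independent geometric weights with parameter $a$, that is, $\Prob(w(i,j)=s)=(1-a)a^s$ for $s\ge0$. The \emph{last passage time} $G_k(m,n)$ is the largest total weight of a union of $k$ up-right paths in $[m]\times[n]$, each site being counted once. For $k\le\min(m,n)$ the paths can be taken disjoint. Our first result is exact.

\begin{theorem}\label{thm:exact}
For nonempty $J\subset[d]$, the array $(L(i,j)\cap K^J)_{i,j}$ is distributed as the iterated estimator in dimension $|J|$ with $N-d+|J|$ samples. If $|J|=1$, the array $(H_J(L(i,j)))_{i,j}$ is distributed as $(G_1(i,j))_{i,j}$.
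\end{theorem}

In dimension one, intersecting two lattices takes the maximum of their valuations. In higher dimension the volume of an intersection depends on the relative position of the lattices, and the scalar recursion breaks down. Our main theorem says that last passage percolation still describes the estimator, uniformly in the field, the dimension and the sample size.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $K$ be any non-archimedean local field, let $N\ge d\ge1$ and $m,n\ge4$, and put $\kappa=\max(m/n,n/m)$. Then $L=L(m,n)$ and the weights $w$ can be coupled so that
\[
\Ex\big|\lambda_1(L)+\dots+\lambda_k(L)-G_k(m,n)\big|+\Ex\big|H_J(L)-G_k(m,n)\big|\le C\,k^4\sqrt\kappa\,\log^5(m+n)
\]
for every $1\le k\le\min(d,m/4,n/4)$ and every $J\subset[d]$ with $|J|=k$.
\end{theorem}

For fixed $a$ and $k$, the time $G_k(n,n)$ is of order $n$ and fluctuates on the scale $n^{1/3}$. The error in Theorem~\ref{thm:main} is far smaller, and for $m=n$ it remains $o(n^{1/3})$ for all $k\le n^{1/13}$. Our third theorem identifies the fluctuations as a process. Let $\Acal_1>\Acal_2>\cdots$ be the parabolic Airy line ensemble \cite{PS02,CH14}, normalized as in \cite{DNV19}, so that $\Acal_1(0)$ has the GUE Tracy--Widom law. With $\theta=\sqrt a$, put
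\[
g=\frac{\theta}{1-\theta},\qquad
\chi_n=\frac{(\theta(1+\theta)n)^{1/3}}{1-\theta},\qquad
\tau_n=\frac{2((1+\theta)n)^{2/3}}{\theta^{1/3}} .
\]

\begin{theorem}\label{thm:airy}
Fix the field $K$, the difference $N-d\ge0$, and $k\ge1$. Let the dimension $d=d_n\ge k$ depend on $n$ in an arbitrary way. Then, as $n\to\infty$,
\[
\left(\frac{\lambda_j\big(L(n+\lfloor\tau_nx\rfloor,n)\big)-g\,(2n+\tau_nx)}{\chi_n}\right)_{1\le j\le k}\Longrightarrow\big(\Acal_j(x)\big)_{1\le j\le k}
\]
in distribution, uniformly for $x$ in compact subsets of $\mathbb R$.
\end{theorem}

Along a single chain of estimators in dimension $d\ge2$, the fitted Gaussian escapes to infinity in the building at linear speed. Theorem~\ref{thm:airy} shows that pooling removes this drift: for fixed $d$, all elementary divisors grow at the same rate.

Several earlier works are close to ours. For $d=1$, Theorem~\ref{thm:airy} is a known statement about last passage percolation \cite{Joh00,DNV19}, and we use \cite{DNV19} as an input. For $N=d$, the first row $L(\cdot,1)$ comes from a product of independent $p$-adic random matrices, a process analysed by Van Peski \cite{VP21}. A real counterpart of Definition~\ref{def:process} is the inverse-Wishart polymer of Arista, Bisi and O'Connell \cite{ABO23}. Barraquand and Ouyang formulate the law of large numbers for its log-determinant as \cite[Conjecture 1.13]{BO25}. We make no claim about the real model.

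Our proofs use finite modules with two filtrations. Over an infinite field, the Jordan type of a generic nilpotent map preserving two complete flags is given by the Robinson--Schensted correspondence \cite{Gan81,Ste88}. Karp and Thomas \cite{KT22} study a random version over finite fields and recover a classical correspondence as the field grows. Counts of filtered modules are expressed by Hall--Littlewood polynomials \cite{Mac95}. Tracy--Widom limits for the first column of certain Hall--Littlewood measures appear in \cite{Dim16}, and a bijective link between the related $q$-Whittaker measures and skew Schur measures is given in \cite{IMS23}. Our main tool is Theorem~\ref{thm:peel}. At every fixed $q$, it extracts an exact copy of the Robinson--Schensted--Knuth process from one random module, by peeling off suitably chosen cyclic quotients.

Section~\ref{sec:background} collects the background. Section~\ref{sec:proofs} proves the three theorems. Section~\ref{sec:building} draws the consequences for the building and for conditional independence, and Section~\ref{sec:open} lists some open questions.

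\section{Background and notations}\label{sec:background}

Throughout, $C,C_1,C_2$ are absolute constants, and $C$ may change from line to line. Note that $a\le1/2$, so the mean weight $\rho=a/(1-a)$ is at most $1$.

\subsection{Lattices and finite modules}

We begin with the law of a single estimate. This is the analogue of the Wishart distribution and its Bartlett decomposition.

\begin{lemma}\label{lem:wishart}
Let $\hat L$ be the span of $N\ge d$ independent Gaussian vectors with full rank lattice $L^-\subset K^d$. Then $\hat L$ has full rank almost surely, and $\Prob(\hat L=L)$ is proportional to $[L^-:L]^{-N}$ on the full rank sublattices of $L^-$. Moreover, $\log_q[L^-:\hat L]$ is a sum of independent geometric variables with parameters $q^{-N},\dots,q^{-(N-d+1)}$.
\end{lemma}

\begin{proof}
We may take $L^-=\Ocal^d$, so the samples form a $d\times N$ matrix with independent uniform entries in $\Ocal$. An element of $\GL_N(\Ocal)$ depending only on the first row turns that row into $(\pi^s,0,\dots,0)$, where $s$ is geometric with parameter $q^{-N}$. The other rows remain independent and uniform. Induction on $d$ gives the full rank and the last claim. Finally, all samples lie in $L$ with probability $[L^-:L]^{-N}$. Given this, they generate $L$ with a probability that does not depend on $L$.
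\end{proof}

In particular, if $U$ is a $k\times k$ matrix with independent uniform entries in $\Ocal$, then
\begin{equation}\label{eq:det}
\Ex\val\det U\le\sum_{j\ge1}\frac1{2^j-1}<2,\qquad
\Ex\,2^{\frac12\val\det U}\le\prod_{j\ge1}\frac1{1-2^{1/2-j}}\le C .
\end{equation}

Put $\Omega=K/\Ocal$. This is an injective $\Ocal$-module, and its finite submodules are the cyclic modules $\pi^{-c}\Ocal/\Ocal$. For a finite $\Ocal$-module $T$, write $\ell(T)=\log_q|T|$ for its length, $T^\vee=\Hom(T,\Omega)$ for its dual, and $\lambda_1(T)\ge\lambda_2(T)\ge\cdots$ for the lengths of its cyclic summands. We abbreviate $\lambda_{\le k}=\lambda_1+\dots+\lambda_k$. The following facts are standard; see \cite[Chapter II]{Mac95} for background.
\begin{itemize}
\item[(M1)] A quotient $Q$ of $T$ has $\lambda_k(Q)\le\lambda_k(T)$ for all $k$. Hence $\ell(Q)\le\lambda_{\le k}(T)$ if $Q$ is generated by $k$ elements.
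\item[(M2)] If $T/T'$ is generated by $k$ elements, then $\lambda_{k+1}(T)\le\lambda_1(T')$. Indeed, $\pi^{\lambda_1(T')}T$ is a quotient of $T/T'$.
\item[(M3)] For finite modules, $|\Ext^1(Q,T)|=|\Hom(Q,T)|$, and $\Ext^1(Q,\cdot)$ preserves surjections.
\end{itemize}

For a full rank lattice $L\subset\Ocal^d$, let $L^\perp\subset\Omega^d$ be its annihilator under the dot product. The map $L\mapsto L^\perp$ is a bijection onto the finite submodules of $\Omega^d$. It reverses inclusions, preserves indices and turns intersections into sums. We have $L^\perp\cong\Ocal^d/L$ and, inside $\Omega^J$,
\begin{equation}\label{eq:perp}
(L\cap K^J)^\perp=\pr_J(L^\perp),\qquad\text{so that}\qquad H_J(L)=\ell(\pr_JL^\perp).
\end{equation}

The \emph{mass} of a class of finite structures is the sum of $1/|\Aut|$ over its isomorphism classes. We compute masses by adding markings. If every structure in a class admits exactly $p$ markings of some kind, then the marked structures have $p$ times the mass of the unmarked ones, by the orbit-stabilizer theorem. For example, by (M3), the extensions $0\to T\to T'\to Q\to0$ with fixed ends have total mass $1$, spread uniformly over $\Ext^1(Q,T)$. We also need the identity of Cohen and Lenstra \cite{CL84},
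\begin{equation}\label{eq:CL}
\sum_Q\frac{x^{\ell(Q)}}{|\Aut Q|}=\prod_{j\ge1}\frac1{1-xq^{-j}},\qquad 0\le x<q,
\end{equation}
where $Q$ runs over the isomorphism classes of finite $\Ocal$-modules.

\subsection{Last passage percolation}

Put $G_0=0$ and $\nu_k=G_k-G_{k-1}$. Then $\nu(i,j)=(\nu_k(i,j))_{k\ge1}$ is a partition with at most $\min(i,j)$ parts. A sequence of partitions $\emptyset=\nu^0,\nu^1,\nu^2,\dots$ is \emph{interlacing} if $\nu^i_k\ge\nu^{i-1}_k\ge\nu^i_{k+1}$ for all $i,k\ge1$. By the Robinson--Schensted--Knuth correspondence and Greene's theorem \cite{Knu70,Gre74}, the map
\[
w\longmapsto\big((\nu(i,n))_{i\le m},\ (\nu(m,j))_{j\le n}\big)
\]
is a bijection from $m\times n$ matrices of nonnegative integers to pairs of interlacing sequences with a common last term $\nu$, and $|\nu|=\sum w(i,j)$. Therefore
\begin{equation}\label{eq:rsk}
\text{each such pair has probability }(1-a)^{mn}a^{|\nu|}.
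\end{equation}
The number of interlacing sequences with $\nu^p=\nu$, for $\nu$ with at most $p$ parts, is given by Weyl's formula
\begin{equation}\label{eq:weyl}
s_\nu(1^p)=\prod_{1\le j<l\le p}\frac{\nu_j-\nu_l+l-j}{l-j}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1.1]{DNV19}}]\label{thm:dnv}
For fixed $a$ and $k$, the processes
\[
x\longmapsto\chi_n^{-1}\big(\nu_j(n+\lfloor\tau_nx\rfloor,n)-g\,(2n+\tau_nx)\big),\qquad 1\le j\le k,
\]
converge jointly in distribution to $\Acal_1,\dots,\Acal_k$, uniformly on compact sets.
\end{theorem}

\section{Proof of main results}\label{sec:proofs}

\subsection{One random module for all dimensions}

A \emph{bifiltered module} of size $(m,n)$ is a finite $\Ocal$-module $M$ with two chains of submodules
\[
0=E_0\subset E_1\subset\dots\subset E_m=M,\qquad 0=F_0\subset F_1\subset\dots\subset F_n=M .
\]
The inclusions need not be strict, and isomorphisms must respect both chains. Submodules are filtered by intersection, and quotients by taking images. Let $z$ be the sum \eqref{eq:CL} at $x=qa$. Give each isomorphism class of bifiltered modules the weight
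\[
\Prob_{m,n}(M)=z^{-mn}\,\frac{(qa)^{\ell(M)}}{|\Aut M|}.
\]
This depends on $N$ and $d$ only through $N-d$.

\begin{proposition}\label{prop:model}
The weights $\Prob_{m,n}$ form a probability distribution. If $M$ has this law, then the following hold.
\begin{itemize}
\item[(i)] $\Ex\,\ell(M)^2\le C(mn)^2$.
\item[(ii)] For $b<\min(m,n)$, the module $M/(E_b+F_b)$, filtered by the images of $E_{b+i}$ and $F_{b+j}$, has law $\Prob_{m-b,n-b}$.
\item[(iii)] If $\Phi$ is uniform in $\Hom(M,\Omega^d)$, then $(\Phi(E_i\cap F_j))_{i\le m,\,j\le n}$ has the law of $(L(i,j)^\perp)_{i\le m,\,j\le n}$.
\end{itemize}
\end{proposition}

\begin{proof}
We build $M$ one site at a time. Let $\Dcal\subset[m]\times[n]$ be a down-set. Consider a finite module $M_\Dcal$ generated by submodules $M_{ij}$, $(i,j)\in\Dcal$, that increase in $i$ and in $j$. Put $M_{i0}=M_{0j}=0$ and $M^-_{ij}=M_{i-1,j}+M_{i,j-1}$. Add the sites of $\Dcal$ in any order compatible with the partial order. Each site raises the length of the generated submodule by at most $\ell(M_{ij}/M_{ij}^-)$, with equality exactly when $M_{ij}$ meets the sum of the earlier submodules in $M_{ij}^-$. Call $M_\Dcal$ a \emph{$\Dcal$-module} if
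\[
\ell(M_\Dcal)=\sum_{(i,j)\in\Dcal}\ell(M_{ij}/M_{ij}^-).
\]
The same equality then holds for every smaller down-set.

For the full rectangle, $\Dcal$-modules are the same as bifiltered modules. Indeed, given a bifiltered module, put $M_{ij}=E_i\cap F_j$. The submodules added before $M_{ij}$ lie in $E_{i-1}+F_{j-1}$. If $x\in E_{i-1}$, $y\in F_{j-1}$ and $x+y\in M_{ij}$, then $x\in F_j$ and $y\in E_i$, so $x+y\in M_{ij}^-$. Conversely, given a $\Dcal$-module, put $E_i=M_{in}$ and $F_j=M_{mj}$. Then $\ell(E_i\cap F_j)=\ell(E_i)+\ell(F_j)-\ell(E_i+F_j)=\ell(M_{ij})$, so $E_i\cap F_j=M_{ij}$.

To add a site $(i,j)$ to a $\Dcal$-module is to choose an extension
\[
0\to M_{ij}^-\to M_{ij}\to Q\to0
\]
and to glue $M_{ij}$ to $M_\Dcal$ along $M_{ij}^-$. For fixed $Q$ these extensions have mass $1$. Mark the enlarged structure by identifying its old part with $M_\Dcal$ and its new quotient with $Q$. By induction, the weights $z^{-|\Dcal|}(qa)^\ell/|\Aut|$ form a probability distribution on $\Dcal$-modules, and these distributions are generated by the following rule. At each site, choose $Q$ with probability $z^{-1}(qa)^{\ell(Q)}/|\Aut Q|$, independently of the past, and then choose a uniform class $\xi\in\Ext^1(Q,M_{ij}^-)$.

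By \eqref{eq:CL}, $\ell(Q)$ is a sum of independent geometric variables with parameters $a,aq^{-1},aq^{-2},\dots$. This gives (i). The rule also shows that $E_{m-b}\cap F_{n-b}$ has law $\Prob_{m-b,n-b}$. Now $M^\vee$, filtered by the annihilators of $E_{m-i}$ and $F_{n-j}$, again has law $\Prob_{m,n}$. The dual of $M/(E_b+F_b)$ is the intersection of the annihilators of $E_b$ and $F_b$. This gives (ii).

For (iii), reveal $\Phi$ together with $M$. Since $\Omega$ is injective, $\Phi|_{M_{ij}}$ is at each step a uniform extension of $\Phi|_{M_{ij}^-}$. Put $A^-=\Phi(M_{ij}^-)$ and consider the exact sequence
\[
\Hom(Q,\Omega^d)\to\Hom(Q,\Omega^d/A^-)\to\Ext^1(Q,A^-)\to0 .
\]
Given $\xi$, the induced map $Q\to\Omega^d/A^-$ is uniform in the fibre over $\Phi_*\xi$. By (M3), $\Phi_*\xi$ is uniform in $\Ext^1(Q,A^-)$. So the induced map is uniform in $\Hom(Q,\Omega^d/A^-)$. This group has $q^{d\ell(Q)}$ elements because $\Omega^d/A^-\cong\Omega^d$. Since $qa\cdot q^{-d}=q^{-N}$, the conditional probability that $\Phi(M_{ij})$ equals a given finite $A\supset A^-$ is
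\[
\frac1z\sum_Q q^{-N\ell(Q)}\frac{|\Sur(Q,A/A^-)|}{|\Aut Q|}
=\frac{|A/A^-|^{-N}}z\sum_{Q'}\frac{q^{-N\ell(Q')}}{|\Aut Q'|}.
\]
Here we sorted the surjections by their kernel $Q'$ and used again that extensions have mass $1$. This probability is proportional to $|A/A^-|^{-N}$, and $A^-=\Phi(M_{i-1,j})+\Phi(M_{i,j-1})$. By Lemma~\ref{lem:wishart}, this is the transition rule of the array $L(i,j)^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The map $\pr_J\circ\Phi$ is uniform in $\Hom(M,\Omega^J)$. The first claim thus follows from \eqref{eq:perp} and Proposition~\ref{prop:model}(iii), applied in dimensions $d$ and $|J|$. In dimension one, Lemma~\ref{lem:wishart} shows that the valuation at $(i,j)$ is the maximum of the valuations at $(i-1,j)$ and $(i,j-1)$, plus an independent geometric variable with parameter $a$. This is the recursion satisfied by $G_1$.
\end{proof}

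Little is lost in passing from the module to dimension $d$.

\begin{lemma}\label{lem:project}
Let $T$ be a finite module, let $\Phi$ be uniform in $\Hom(T,\Omega^d)$, and define $L$ by $L^\perp=\Phi(T)$. If $J\subset[d]$ and $|J|=k$, then
\[
\lambda_{\le k}(T)-\val\det U\le H_J(L)\le\lambda_{\le k}(L)\le\lambda_{\le k}(T)
\]
for a $k\times k$ matrix $U$ with independent uniform entries in $\Ocal$.
\end{lemma}

\begin{proof}
The last two inequalities follow from \eqref{eq:perp} and (M1). Let $x_1,\dots,x_k$ generate the $k$ largest summands in a cyclic decomposition of $T$, allowing zero summands. After enlarging the probability space, we can write $\pr_J\Phi(x_j)=\pi^{-\lambda_j(T)}U_j \bmod\Ocal^J$, where the columns $U_j$ are independent and uniform in $\Ocal^J$. The vectors $\pi^{-\lambda_j(T)}U_j$ span a lattice of volume $q^{\lambda_{\le k}(T)-\val\det U}$. Its image in $\Omega^J$ has at least this many elements.
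\end{proof}

\subsection{Peeling off cyclic quotients}

A \emph{position} $\sigma$ is one of the $m+n$ symbols $E_1,\dots,E_m,F_1,\dots,F_n$. Its \emph{index} is its subscript, and $\sigma^-$ is the preceding symbol in the same chain. We write $M[\sigma]$ for the corresponding submodule of a bifiltered module $M$.

A \emph{profile} is an integer valued function $f$ on these symbols that is nondecreasing along both chains, with $f(E_0)=f(F_0)=0$ and $f(E_m)=f(F_n)$. We denote the last value by $|f|$. Each $\varphi\in M^\vee$ has the profile
\[
(\prof\varphi)(\sigma)=\ell\big(\varphi(M[\sigma])\big).
\]
Write $f'\prec f$ if $f'(\sigma)\le f(\sigma^-)$ at all positions, and put
\[
S(M,f)=\{\varphi\in M^\vee:\prof\varphi\prec f\}.
\]
This is a submodule of $M^\vee$, since it is the annihilator of $Z(M,f)=\sum_\sigma\pi^{f(\sigma^-)}M[\sigma]$. The following count shows how interlacing arises from the algebra.

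\begin{lemma}\label{lem:mass}
Fix a profile $f$ and a bifiltered module $M'$. The pairs $(M,\varphi)$ with $\varphi\in M^\vee$, $\prof\varphi=f$ and $\ker\varphi\cong M'$ as bifiltered modules have mass $|S(M',f)|/|\Aut M'|$.
\end{lemma}

\begin{proof}
Put $\alpha_i=f(E_i)$ and $\beta_j=f(F_j)$, and let $E_i'$ and $F_j'$ be the chains of $M'$. Mark a pair $(M,\varphi)$ by an identification of $\ker\varphi$ with $M'$, together with elements $x_i\in E_i$ and $y_j\in F_j$ such that
\[
\varphi(x_i)=\pi^{-\alpha_i},\qquad\varphi(y_j)=\pi^{-\beta_j},\qquad x_m=y_n .
\]
Every pair has exactly $|\Aut M'|\prod_{i\le m}|E_i'|\prod_{j<n}|F'_j|$ markings. A marked pair has no nontrivial automorphism, because $M'$ and $x_m$ generate $M$. With $x_0=y_0=0$, put
\begin{equation}\label{eq:uv}
u_i=\pi^{\alpha_i-\alpha_{i-1}}x_i-x_{i-1}\in E_i',\qquad v_j=\pi^{\beta_j-\beta_{j-1}}y_j-y_{j-1}\in F_j' .
\end{equation}
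These elements satisfy
\begin{equation}\label{eq:relation}
\sum_{i=1}^m\pi^{\alpha_{i-1}}u_i=\sum_{j=1}^n\pi^{\beta_{j-1}}v_j,
\end{equation}
since both sums telescope to $\pi^{|f|}x_m$.

Conversely, let $u_i\in E_i'$ and $v_j\in F_j'$ solve \eqref{eq:relation}, with common value $\xi$. Put
\[
M=(M'\oplus\Ocal x)/\Ocal(\pi^{|f|}x-\xi),\qquad \varphi|_{M'}=0,\qquad\varphi(x)=\pi^{-|f|}.
\]
Set $x_m=y_n=x$, and solve \eqref{eq:uv} downwards for the other $x_i$ and $y_j$. By \eqref{eq:relation}, $x_0=y_0=0$. The modules $E_i=E_i'+\Ocal x_i$ increase with $i$. Also $\pi^{\alpha_i}x_i=\sum_{l\le i}\pi^{\alpha_{l-1}}u_l\in E_i'$, so $E_i\cap M'=E_i'$. The same holds for $F_j=F_j'+\Ocal y_j$. Every step of this construction is forced. Hence the isomorphism classes of marked pairs correspond bijectively to the solutions of \eqref{eq:relation}.

The difference of the two sides of \eqref{eq:relation} is a homomorphism from $\prod E_i'\times\prod F_j'$ onto $Z(M',f)$. So there are $\prod_{i\le m}|E'_i|\prod_{j\le n}|F'_j|\,/\,|Z(M',f)|$ solutions. Divide by the number of markings, and use $|F_n'|/|Z(M',f)|=|S(M',f)|$.
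\end{proof}

\begin{definition}
The \emph{peeling} of a bifiltered module $M$ is the following random sequence. Put $M_0=M$ and choose $\varphi_1$ uniformly in $M^\vee$. Given $\varphi_k\in M_{k-1}^\vee$, put $f_k=\prof\varphi_k$ and $M_k=\ker\varphi_k$, and choose $\varphi_{k+1}$ uniformly in $S(M_k,f_k)$.
\end{definition}

\begin{theorem}\label{thm:peel}
If $M$ has law $\Prob_{m,n}$, then $\big(f_k(E_i),f_k(F_j)\big)_{k,i,j}$ has the law of $\big(\nu_k(i,n),\nu_k(m,j)\big)_{k,i,j}$. Moreover, for all $k$ and $\sigma$,
\begin{equation}\label{eq:lower}
f_1(\sigma)+\dots+f_k(\sigma)\le\lambda_{\le k}(M[\sigma]).
\end{equation}
\end{theorem}

\begin{proof}
Since $|M^\vee|=q^{\ell(M)}$, the isomorphism class of $(M,\varphi_1)$ has the law
\[
\mathsf P(M,\varphi)=z^{-mn}\frac{a^{\ell(M)}}{|\Aut(M,\varphi)|}.
\]
By Lemma~\ref{lem:mass}, a pair with this law has profile $f$ and kernel $M'$ with probability
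\[
z^{-mn}a^{|f|+\ell(M')}\frac{|S(M',f)|}{|\Aut M'|}.
\]
Choosing $\varphi'$ uniformly in $S(M',f)$ cancels the factor $|S(M',f)|$. So the joint probability of $f$ and of the class of $(M',\varphi')$ is $a^{|f|}\,\mathbf 1[\prof\varphi'\prec f]\,\mathsf P(M',\varphi')$. Iterating, the joint probability of $f_1,\dots,f_k$ and of the class of $(M_k,\varphi_{k+1})$ is
\[
a^{|f_1|+\dots+|f_k|}\;\mathbf 1[\prof\varphi_{k+1}\prec f_k\prec\dots\prec f_1]\;\mathsf P(M_k,\varphi_{k+1}).
\]
The relations $\prec$ force $f_j$ to vanish at all indices less than $j$. For $k=\min(m,n)$, the condition on $\varphi_{k+1}$ therefore says exactly that $\varphi_{k+1}=0$. Summing over $M_k$, we find that the law of $(f_1,\dots,f_k)$ is proportional to $a^{|f_1|+\dots+|f_k|}\,\mathbf 1[f_k\prec\dots\prec f_1]$. This is the law \eqref{eq:rsk}.

The module $M[\sigma]/M_k[\sigma]$ has a filtration with $k$ cyclic quotients, of lengths $f_1(\sigma),\dots,f_k(\sigma)$. So it is generated by $k$ elements, and (M1) gives \eqref{eq:lower}.
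\end{proof}

\subsection{Estimates for interlacing sequences}

We shall reverse \eqref{eq:lower} up to a small error. The loss at stage $k$ will be bounded by a step of the $k$-th profile, taken at a position where the next profile nearly touches it. Steps are large at small indices, but near contacts there are rare. We now show that these two effects balance.

In this subsection $m,n\ge4$ and $\nu^i=\nu(i,n)$. Put
\[
R=m+n,\qquad\Lambda=\log R,\qquad r=\lceil20\Lambda\rceil .
\]
Call an index $i>k$ a \emph{$k$-contact} if $\nu^{i-1}_k-\nu^i_{k+1}<r$. Let $Y_k$ be the largest step $\nu^i_k-\nu^{i-1}_k$ over the $k$-contacts $i$ with $2k+2\le i\le m$, and let $Y_k=0$ if there are none.

\begin{proposition}\label{prop:schur}
For $1\le k<n$ and $2k+2\le i\le m$,
\[
\Ex(\nu^i_k-\nu_k^{i-1})\le Ck\Lambda^2\big(1+\sqrt{n/i}\,\big),\qquad\Ex Y_k\le Ck^2\Lambda^5 .
\]
\end{proposition}

\begin{proof}
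Call an event \emph{negligible} if its probability is at most $CR^{-10}$. Both variables are at most $|\nu^m|$, and $\Ex|\nu^m|^2\le CR^4$. By the Cauchy--Schwarz inequality, a negligible event contributes at most $C$ to their expectations. Put $D_i=\Lambda(\sqrt{\rho ni}+i)$.

\emph{Step 1: location of the parts.} For $|t|\le1/4$, a single weight satisfies
\[
\log\Ex e^{tw}=-\log\big(1-\rho(e^t-1)\big)\le\rho t+3\rho t^2 .
\]
So a sum of $p$ weights differs from $\rho p$ by more than $C(\sqrt{\rho px}+x)$ with probability at most $2e^{-x}$. Apply this with $x=(i+11)\Lambda$ to each of the at most $R^i$ paths from $(1,1)$ to $(i,n)$. Apply it also with $x=11\Lambda$ to the sum of all weights in $[i]\times[n]$. For some $C_1\ge1$, outside a negligible event, all $i\le m$ satisfy
\begin{equation}\label{eq:good}
\nu_1^i\le\rho n+C_1D_i,\qquad|\nu^i|/i\ge\rho n-C_1D_i .
\end{equation}

\emph{Step 2: size of the steps.} We claim that, outside a negligible event,
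\begin{equation}\label{eq:step}
\nu_k^i-\nu_k^{i-1}\le C_2k\Lambda D_i/i=C_2k\Lambda^2\big(1+\sqrt{\rho n/i}\,\big)\qquad\text{for all }2k+2\le i\le m .
\end{equation}
Condition on a value $\nu^i=\nu$ that satisfies \eqref{eq:good}. Then $\sum_{l\le i}(\nu_1-\nu_l)\le2C_1iD_i$. By \eqref{eq:rsk}, each admissible value $\mu$ of $\nu^{i-1}$ has conditional probability $s_\mu(1^{i-1})/s_\nu(1^i)$. Suppose that $\nu_k-\mu_k=s$. Interlacing gives
\[
s\le\nu_1-\nu_{k+1}\le\frac{2C_1iD_i}{i-k}\le4C_1D_i .
\]
Let $\mu^*$ be obtained from $\mu$ by replacing $\mu_k$ with $\nu_k$. This is again admissible, and by \eqref{eq:weyl},
\[
\frac{s_{\mu^*}(1^{i-1})}{s_\mu(1^{i-1})}=\prod_{l<k}\frac{\mu_l-\nu_k+k-l}{\mu_l-\nu_k+k-l+s}\ \prod_{l=k+1}^{i-1}\Big(1+\frac s{x_l}\Big),\qquad x_l=\mu_k-\mu_l+l-k .
\]
Each factor of the first product is at least $1/(s+1)$. The second product has at least $i/2$ factors. Since $x_l\le\nu_1-\nu_{l+1}+i$, the average of the $x_l$ is at most $6C_1D_i$. By the convexity of $x\mapsto\log(1+s/x)$, the second product is at least
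\[
\Big(1+\frac{s}{6C_1D_i}\Big)^{i/2}\ge\exp\Big(\frac{si}{24C_1D_i}\Big).
\]
For fixed $s$ the map $\mu\mapsto\mu^*$ is injective. Hence
\[
\Prob(\nu_k^i-\nu_k^{i-1}=s\mid\nu^i=\nu)\le(s+1)^{k-1}\exp\Big(-\frac{si}{24C_1D_i}\Big).
\]
As $s+1\le R^C$, summing over $s>C_2k\Lambda D_i/i$ and over $i$ proves \eqref{eq:step} when $C_2$ is large. This gives the first assertion of the proposition.

\emph{Step 3: early contacts.} We claim that, for $k<I\le m$,
\begin{equation}\label{eq:contact}
\Prob(\text{some }i\le I\text{ is a }k\text{-contact})\le Ck\Lambda^2\min\big(1,\sqrt{I/(\rho n)}\,\big)+CR^{-10}.
\end{equation}
We may assume $I\le\rho n$. By \eqref{eq:rsk}, a sequence $(\nu^1,\dots,\nu^I)$ with last term $\nu$ has probability $(1-a)^{In}a^{|\nu|}s_\nu(1^n)$. Add $r$ to every entry $\nu_j^i$ with $j\le\min(i,k)$. This is an injective map into the interlacing sequences with no $k$-contact. By \eqref{eq:weyl}, adding $1$ to the first $k$ parts of $\nu$ multiplies $s_\nu(1^n)$ by
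\[
\prod_{j\le k<l\le n}\Big(1+\frac1{\nu_j-\nu_l+l-j}\Big)\ge\prod_{l=k+1}^n\Big(1+\frac1{\nu_1+l}\Big)^k=\Big(1+\frac{n-k}{\nu_1+k+1}\Big)^k .
\]
Put $\Delta=C_1D_I+r+k\le CD_I$, and recall that $a=\rho/(1+\rho)$. If $\nu$ satisfies \eqref{eq:good}, our map multiplies the probability of the sequence by at least
\[
\left(a\Big(1+\frac{n-k}{\rho n+\Delta}\Big)\right)^{kr}\ge\Big(\frac{\rho n}{\rho n+\Delta}\Big)^{kr}\ge1-\frac{kr\Delta}{\rho n}.
\]
Summing over these sequences, there is no $k$-contact up to $I$ with probability at least $1-kr\Delta/(\rho n)-CR^{-10}$. Since $D_I\le2\Lambda\sqrt{\rho nI}$, this proves \eqref{eq:contact}.

Finally, cover the integers in $[2k+2,m]$ by at most $C\Lambda$ intervals $(I/2,I]$ with integer $I\in[2k+2,m]$. On each interval, the product of the bounds \eqref{eq:step} and \eqref{eq:contact} is at most $Ck^2\Lambda^4$. Summing over the intervals gives $\Ex Y_k\le Ck^2\Lambda^5$.
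\end{proof}

\subsection{The upper bound}

The map $\varphi_{k+1}$ must vanish on the first $k$ terms of both chains, and these can be large. We therefore compare the peeling of $M$ with a quotient in which the first few terms are killed.

\begin{proposition}\label{prop:upper}
Let $1\le k\le\min(m,n)/4$ and $b=2k$. Let $M$ have law $\Prob_{m+b,n+b}$, and let $f_1,f_2,\dots$ be the profiles of its peeling. Put $\bar M=M/(E_b+F_b)$, and let $\bar E_i\subset\bar M$ be the image of $E_{b+i}$. There is a random variable $W\ge0$ with $\Ex W\le Ck^4\log^5(m+n)$ such that
\[
\lambda_{\le j}(\bar E_i)\le f_1(E_{b+i})+\dots+f_j(E_{b+i})+W\qquad\text{for all }j\le k,\ i\le m .
\]
\end{proposition}

\begin{proof}
Define $R,\Lambda,r$ as above for the size $(m+b,n+b)$, and note that $R\le2(m+n)$. For $0\le j<k$, let $\varepsilon_j(\sigma)$ be $\lambda_1$ of the image of $M_j[\sigma]$ in $\bar M$. It is nonincreasing in $j$, and it vanishes at indices up to $b$. Put $e_0=0$ and
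\[
e_j=\max\Big(0,\ \max_\sigma\big(\varepsilon_j(\sigma)-f_j(\sigma^-)\big)\Big),\qquad1\le j<k .
\]
The quantities $\varepsilon_j$ and $e_j$ are determined before $\varphi_{j+1}$ is chosen. We claim that, with probability at least $1-R^{-10}$,
\begin{equation}\label{eq:generic}
f_{j+1}(\sigma)>\varepsilon_j(\sigma)-e_j-r\qquad\text{for all }\sigma\text{ and all }0\le j<k .
\end{equation}
Let $S_j$ be the module from which $\varphi_{j+1}$ is drawn. Regard each $\psi\in\bar M^\vee$ as a map on $M_j$. By the definition of $e_j$, we have $\pi^{e_j}\psi\in S_j$. Choose $x\in M_j[\sigma]$ whose image in $\bar M$ generates a module of length $\varepsilon_j(\sigma)$. Some $\psi$ is injective on that module. So evaluation at $x$ maps $S_j$ onto a cyclic submodule of $\Omega$ of length at least $\varepsilon_j(\sigma)-e_j$. The value $\varphi_{j+1}(x)$ is uniform in this submodule. Hence the inequality in \eqref{eq:generic} fails with probability at most $q^{-r}$ for each pair $(j,\sigma)$. There are at most $R^2$ pairs, and the claim follows.

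By Theorem~\ref{thm:peel}, Proposition~\ref{prop:schur} applies to the profiles along each of the two chains. Let $Y_j$ and $Y_j'$ be the corresponding variables. Assume \eqref{eq:generic}, suppose that $e_j>0$, and let $\sigma$ attain the maximum in its definition. Then $\varepsilon_j(\sigma)>0$, so the index of $\sigma$ exceeds $b\ge2j+2$. By \eqref{eq:generic},
\[
f_{j+1}(\sigma)>\varepsilon_j(\sigma)-e_j-r=f_j(\sigma^-)-r ,
\]
so this index is a $j$-contact. Applying \eqref{eq:generic} at the previous stage gives
\[
e_j\le\varepsilon_{j-1}(\sigma)-f_j(\sigma^-)<e_{j-1}+r+f_j(\sigma)-f_j(\sigma^-)\le e_{j-1}+r+Y_j+Y_j' .
\]
The resulting bound also holds when $e_j=0$. Thus $e_j\le jr+\sum_{l\le j}(Y_l+Y_l')$ for all $j<k$.

The module $M[\sigma]/M_j[\sigma]$ is generated by $j$ elements, and so is the corresponding quotient of their images in $\bar M$. By (M2) and \eqref{eq:generic},
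\[
\lambda_{j+1}(\bar E_i)\le\varepsilon_j(E_{b+i})\le f_{j+1}(E_{b+i})+e_j+r,\qquad0\le j<k .
\]
We may therefore take $W=k^2r+k\sum_{l<k}(Y_l+Y_l')$ when \eqref{eq:generic} holds, and $W=\ell(M)$ otherwise. Propositions~\ref{prop:schur} and~\ref{prop:model}(i), with the Cauchy--Schwarz inequality, give $\Ex W\le Ck^4\Lambda^5$.
\end{proof}

\subsection{The coupling and the scaling limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ have law $\Prob_{m,n}$. Construct $L=L(m,n)$ from $M$ by Proposition~\ref{prop:model}(iii). Construct the weights $w$ from a peeling of $M$, using Theorem~\ref{thm:peel} and the inverse of the Robinson--Schensted--Knuth correspondence. This coupling does not depend on $k$. By \eqref{eq:lower},
\[
\lambda_{\le k}(M)\ge G_k(m,n)\qquad\text{almost surely.}
\]
To bound the expected difference, it is therefore enough to compare the two means, and these do not depend on the coupling. Put $b=2k$. By Proposition~\ref{prop:model}(ii), the module $\bar M$ of Proposition~\ref{prop:upper} has law $\Prob_{m,n}$. Hence
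\[
\Ex\lambda_{\le k}(M)\le\Ex G_k(m+b,n+b)+Ck^4\log^5(m+n).
\]
The difference $G_k(m+b,n+b)-G_k(m,n)$ is a sum of $2bk$ horizontal or vertical steps of $\nu_1,\dots,\nu_k$, all at indices greater than $4k$. By Proposition~\ref{prop:schur} and symmetry, each has mean at most $Ck\sqrt\kappa\log^2(m+n)$. Altogether,
\[
\Ex\big|\lambda_{\le k}(M)-G_k(m,n)\big|\le Ck^4\sqrt\kappa\,\log^5(m+n).
\]
By Lemma~\ref{lem:project} and \eqref{eq:det}, both $H_J(L)$ and $\lambda_{\le k}(L)$ are at expected distance less than $2$ from $\lambda_{\le k}(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:airy}]
Take $n\ge4k$ and apply Proposition~\ref{prop:upper} with $m=2n$. Construct the lattices from $\bar M$, which has law $\Prob_{2n,n}$, so that $L(i,n)^\perp=\Phi(\bar E_i)$. Peelings of $\bar M$ and of $M$ give two copies $G^-$ and $G^+$ of the last passage times. By \eqref{eq:lower}, Lemma~\ref{lem:project} and Proposition~\ref{prop:upper},
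\begin{equation}\label{eq:sandwich}
G_j^-(i,n)-W'\le\lambda_{\le j}(L(i,n))\le G_j^+(i+b,n+b)+W\qquad\text{for all }j\le k,\ i\le2n .
\end{equation}
Here $W'$ is a maximum of $2nk$ variables of the form $\val\det U$. By \eqref{eq:det}, $\Ex W'\le C\log n$, whatever the dimension is. So $(W+W')/\chi_n\to0$ in probability.

Put $i=n+\lfloor\tau_nx\rfloor$ in \eqref{eq:sandwich}, subtract $jg(2n+\tau_nx)$, and divide by $\chi_n$. Apply Theorem~\ref{thm:dnv} to $G^-$ with parameter $n$, and to $G^+$ with parameter $n+b$. Since $b$ is fixed, both outer terms converge in distribution, uniformly on compact sets and jointly in $j\le k$, to $\Acal_1+\dots+\Acal_j$.

The pair of outer terms is therefore tight. Any subsequential limit $(X^-,X^+)$ is continuous and satisfies $X^-_j(x)\le X_j^+(x)$, while the two sides have the same law. Hence $X^-=X^+$ almost surely. The difference of the outer terms thus tends to zero in probability, uniformly on compact sets. So the middle term has the same limit, and taking differences in $j$ proves the theorem.
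\end{proof}

\section{Bruhat--Tits buildings and conditional independence}\label{sec:building}

The vertices of the building $\mathcal B_d(K)$ are the homothety classes $[L]$ of full rank lattices. For $L\subset\Ocal^d$, the graph distance from $[\Ocal^d]$ to $[L]$ is $\lambda_1(L)-\lambda_d(L)$. This is the logarithm, in base $q$, of the condition number of the Gaussian.

Conditional dependence can be read from the tropicalization. Let $u,v\in[d]$ be distinct, and let $I\subset[d]\setminus\{u,v\}$. In base $q$, the entropy of $X_I$ with respect to Haar measure is $-c_I$. So the mutual information of $X_u$ and $X_v$ given $X_I$ is
\[
\mathcal I_{uv|I}(L)=c_{I\cup\{u,v\}}+c_I-c_{I\cup\{u\}}-c_{I\cup\{v\}} .
\]
It vanishes exactly when $X_u$ and $X_v$ are independent given $X_I$.

\begin{corollary}\label{cor:building}
Fix $K$ and $N\ge d\ge2$, and put $L_n=L(n,n)$. Then, jointly in distribution over all $u,v,I$,
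\[
\frac{\dist([\Ocal^d],[L_n])}{\chi_n}\Longrightarrow\Acal_1(0)-\Acal_d(0),\qquad
\frac{\mathcal I_{uv|I}(L_n)}{\chi_n}\Longrightarrow\Acal_{d-|I|-1}(0)-\Acal_{d-|I|}(0).
\]
In particular, with probability tending to one, no two coordinates of the Gaussian $L_n$ are conditionally independent given any set of other coordinates.
\end{corollary}

\begin{proof}
Put $J=[d]\setminus I$ and $k=|J|-1$. By \eqref{eq:H},
\[
\mathcal I_{uv|I}=H_{J\setminus\{u\}}+H_{J\setminus\{v\}}-H_J-H_{J\setminus\{u,v\}} .
\]
In the coupling of Theorem~\ref{thm:main}, this equals $2G_k-G_{k+1}-G_{k-1}=\nu_k-\nu_{k+1}$ at the site $(n,n)$, up to an expected error $O(\log^5n)$. Likewise $\lambda_1-\lambda_d$ equals $\nu_1-\nu_d$ up to such an error. Now apply Theorem~\ref{thm:dnv} at $x=0$. The limits are almost surely positive.
\end{proof}

\begin{example}
On the first row there is no pooling, and each site refits the estimate of its predecessor. By Theorem~\ref{thm:exact} and the law of large numbers, $H_{\{1\}}(L(m,1))/m\to\rho$. By Lemma~\ref{lem:wishart},
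\[
\frac{\lambda_{\le d}(L(m,1))}{dm}\longrightarrow\frac1d\sum_{j=1}^{d}\frac1{q^{N-d+j}-1},
\]
which is less than $\rho$ when $d\ge2$. Since $\lambda_1-\lambda_d\ge H_{\{1\}}-\lambda_{\le d}/d$, the vertex $[L(m,1)]$ moves away from the origin at linear speed. On the diagonal, Corollary~\ref{cor:building} gives a distance of order $n^{1/3}$.
\end{example}

\section{Summary and open questions}\label{sec:open}

We have described what repeated pooling and maximum likelihood fitting do to a local field Gaussian on a planar grid. When the two coordinates of the site are comparable, any fixed number of the largest elementary divisors agree with the statistics of last passage percolation, up to a polylogarithmic expected error that is uniform in $K$, $d$ and $N$. In fixed dimension this determines all the coefficients of the tropicalization to the same accuracy. We close with three questions that our results leave unanswered.

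\begin{problem}
Can the bound in Theorem~\ref{thm:main}, for $m=n$, be made independent of $n$? What is the limit of the rescaled elementary divisors when $d$ is proportional to $n$?
\end{problem}

\begin{problem}
Theorem~\ref{thm:exact} holds for all sites at once, whereas the peeling depends on the rectangle. Is there one field of geometric weights that approximates $\lambda_{\le k}(L(i,j))$ to within $o(n^{1/3})$ simultaneously for all $n\le i,j\le2n$, when $k\ge2$?
\end{problem}

\begin{problem}
Suppose that each site fits its sample inside one of the conditional independence models of \cite{EMT19}. How does the scaling limit depend on the model?
\end{problem}

\end{document}
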